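# Extending DLR± with Nominals: the Complexity of Local Objectification, Global Objectification and Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add nominals to the n-ary description logic DLR± and show that knowledge base satisfiability becomes N2ExpTime-complete. Hardness needs only one nominal, together with either global objectification of binary relations or two-attribute keys on ternary relations. Without projections and global objectification, the problem is NExpTime-complete, however many relations are locally objectified. Thus the two forms of objectification, which cost the same in DLR±, are an exponential apart on projection-free knowledge bases with nominals. The separation rests on a bound for the solutions of prequadratic Diophantine systems in terms of a rank parameter. The results also hold for finite models, when only the tuples of objectified relations need identifiers.

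## 1 Introduction

We study the language DLRO±, obtained by adding nominals to the logic DLR± of Artale and Franconi [2,3]. Nominals express enumerated types and closed tables. DLR± has three ways of treating several values as one thing:

- *local objectification*: in $\mathtt{Trip}\equiv\odot\mathtt{Drives}$, the tuples of $\mathtt{Drives}$ receive identifiers chosen for that relation alone;
- *global objectification*: in $\mathtt{Trip}\equiv\circledcirc\mathtt{Drives}$, a tuple keeps its identifier in every relation that contains it;
- *projection*: $\exists[\mathtt{row},\mathtt{seat}]\mathtt{Booking}$ is itself a relation, and can be declared a key.

None of them raises the ExpTime complexity of DLR [2]. We ask whether they remain equally cheap once individuals can be named in concepts.

The proof in [2] reifies tuples in ALCQI, which suggests reifying DLRO± in the NExpTime-complete logic ALCQIO [13,16]. However, that proof uses tree models to ensure that no tuple is represented twice (see also [11]), and nominals destroy the tree model property. The axioms

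$$\exists[U_1]R\sqsubseteq\{o\},\qquad \exists[U_2]R\sqsubseteq\{o\},\qquad \{o\}\sqsubseteq\exists^{\ge2}[U_1]R$$

are unsatisfiable, although their reification has a model. We show that no polynomial mapping can repair this, and we determine which constructs are responsible (Corollary 9):

| Constructs added to DLR with nominals | Satisfiability |
|---|---|
| none, or local objectification | NExpTime-complete |
| global objectification | N2ExpTime-complete |
| projections forming a multitree | N2ExpTime-complete |
| all of them | N2ExpTime-complete |

Heymans et al. [10] define DLR with nominals, but work with a fragment without at-most restrictions. The later version of DLR± [3] has ABoxes but no nominals. For the two-variable logic with counting, linear constraints on the sizes of *unary* predicates are well understood [5]. Objectification constrains the sizes of *relations*, and so produces *prequadratic* inequalities $x\le yz$.

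Givan et al. [8] showed that systems of linear and prequadratic constraints are decidable in NExpTime, and Arenas et al. [1] related them to multi-attribute keys in XML. A recent paper [14] proves that the problem is NExpTime-complete. We map knowledge bases to exponentially large systems, so the general bound gives only N2ExpTime. To place local objectification in NExpTime, we prove that a solvable system of size $m$ and *rank* $r$ has a solution with $m^{O(r+1)}$ bits. For the lower bounds we need a uniform, layered form of the hardness theorem of [14], for which we give a proof.

## 2 Syntax of the Description Logic DLRO±

Each relation name $RN$ has a signature $\tau(RN)$, a set of at least two attributes. As in [2], we eliminate renaming by choosing canonical attributes. Concepts and relations are given by

$$\begin{aligned}
C&\to\top\mid CN\mid\{o\}\mid\neg C\mid C_1\sqcap C_2\mid\exists^{\ge q}[U]R\mid\circledcirc R\mid\odot RN\\
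R&\to RN\mid R_1\setminus R_2\mid R_1\sqcap R_2\mid R_1\sqcup R_2\mid\sigma_{U:C}R\mid\exists^{\ge q}[\rho]R.
\end{aligned}$$

Here $q\ge1$ is written in binary, $U\in\tau(R)$, and $\rho\subsetneq\tau(R)$ has at least two attributes. The last construct is a *projection*, and its signature is $\rho$. The other relation constructs preserve the signature, and their operands must have equal signatures.

We omit the superscript $\ge1$. We write $\exists^{\le q}[U]R$ for $\neg\exists^{\ge q+1}[U]R$ and, following [3], $\exists^{\le q}[\rho]R$ for $\exists[\rho]R\setminus\exists^{\ge q+1}[\rho]R$. A *knowledge base* $\mathcal{KB}$ is a finite set of inclusions between concepts, or between relations of equal signature.

The *projection signature* $\mathscr T$ consists of the signatures of all relations occurring in $\mathcal{KB}$ and of all attribute singletons. DLRO± imposes the multitree condition of [2]: any two members of $\mathscr T$ contained in a common member are disjoint or nested. DLR± also limits where $q>1$ may occur. Our lower bounds respect that limit, and our upper bounds do not use it.

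The *children* of a non-singleton $\tau\in\mathscr T$ are its maximal proper subsets in $\mathscr T$. If $\mathcal{KB}$ is projection-free, we take the singletons of $\tau$ as its children instead. In both cases the children partition $\tau$. We write $\rho\preceq\tau$ if $\rho$ is reached from $\tau$ by zero or more child steps. Every projection $\exists^{\ge q}[\rho]R$ in $\mathcal{KB}$ satisfies $\rho\preceq\tau(R)$.

## 3 Semantics

An interpretation $\mathcal I$ has a nonempty domain $\Delta$. It assigns a subset of $\Delta$ to each concept name, a singleton to each nominal, and a set of tuples $t:\tau(RN)\to\Delta$ to each relation name. It also has injective partial functions $\imath$ and $\ell_{RN}$ from tuples to $\Delta$.

We write $t[\rho]$ for the restriction of $t$ to $\rho$, and identify $t[\{U\}]$ with the element $t[U]$. The Boolean constructs are interpreted as usual, and

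$$\begin{aligned}
(\sigma_{U:C}R)^{\mathcal I}&=\{t\in R^{\mathcal I}: t[U]\in C^{\mathcal I}\},\\
(\exists^{\ge q}[\rho]R)^{\mathcal I}&=\{x: |\{t\in R^{\mathcal I}:t[\rho]=x\}|\ge q\}\quad\text{(also for }\rho=\{U\}),\\
(\circledcirc R)^{\mathcal I}&=\imath(R^{\mathcal I}),\qquad(\odot RN)^{\mathcal I}=\ell_{RN}(RN^{\mathcal I}).
\end{aligned}$$

A *model* of $\mathcal{KB}$ satisfies its inclusions, defines $\imath$ on $R^{\mathcal I}$ whenever $\circledcirc R$ occurs, and defines $\ell_{RN}$ on $RN^{\mathcal I}$ whenever $\odot RN$ occurs. These conditions are first-order, so we consider only countable models.

In [2,3] the objectification functions are total on all labelled tuples, which makes every domain infinite. This does not affect our upper bounds.

**Proposition 1.** *Satisfiability with total objectification functions reduces in polynomial time to satisfiability as defined above, without new projections or objectified relations.*

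*Proof.* For each function $f$, let $O_f$ be the union of the objectification concepts in $\mathcal{KB}$ that use $f$. If $f$ is total, then $\neg O_f$ is infinite, since it contains the identifiers of all unary tuples. Conversely, if $\neg O_f$ is infinite in a countable model, the required part of $f$ extends to a total injection. To make $\neg O_f$ infinite, add $\{o_f\}\sqsubseteq J_f\sqsubseteq\neg O_f$ with fresh symbols, and state that a fresh binary relation is a bijection from $J_f$ to $J_f\sqcap\neg\{o_f\}$. ∎

## 4 Mapping DLRO± to Prequadratic Systems

We describe a model by counting its parts. The colourings and stars below adapt devices from the two-variable logic with counting [13]. The additional task is to realise *prescribed numbers of distinct tuples* of any arity.

Let $\mathrm{sub}$ be the set of subexpressions of $\mathcal{KB}$, let $Q\ge1$ bound its numbers, and let $k$ bound its arities. Put

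$$D=Q\cdot|\mathrm{sub}|,\qquad K=2^{k+1}D+1.$$

"Exponential" means $2^{\mathrm{poly}(|\mathcal{KB}|)}$.

**Types.** A tuple is *active* if it equals $t[\rho]$ for some $t\in RN^{\mathcal I}$ and some non-singleton $\rho\preceq\tau(RN)$. All tuples of relations in $\mathrm{sub}$ are active. An *object* is an element or an active tuple. A tuple *fits* its signature, and an element fits every singleton. If $x$ fits $\rho$, and $R\in\mathrm{sub}$ has $\rho\preceq\tau(R)$, define the *counter*

$$c_{\rho,R}(x)=\min\bigl(Q,\,|\{t\in R^{\mathcal I}:t[\rho]=x\}|\bigr).$$

A *position* is a pair $(\tau,\rho)$ with $\rho$ a child of $\tau$. For such a pair with $\tau\preceq\tau(R)$,

$$c_{\rho,R}(x)=\min\Bigl(Q,\sum_{t[\rho]=x}c_{\tau,R}(t)\Bigr),\tag{1}$$

where $t$ ranges over the active tuples of signature $\tau$.

The *type* of an object records its signature (or that it is an element), the members of $\mathrm{sub}$ containing it, and its counters. For a tuple $t$ it also records, recursively, the types of the $t[\rho]$ for all children $\rho$. In the abstract, a type is any such record which, at every level of nesting:

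- respects $\top$, the Boolean constructs and the inclusions of $\mathcal{KB}$;
- contains $\sigma_{U:C}R$ iff it contains $R$ and its nested type at $U$ contains $C$;
- contains $\exists^{\ge q}[\rho]R$ iff $c_{\rho,R}\ge q$;
- has $c_{\tau(R),R}$ equal to 1 if it contains $R$, and to 0 otherwise.

Types have polynomial size.

**Frames.** A *frame* consists of three finite collections.

- *Colours* $\beta$. Each is marked *single* or *big*. Each has a type, either of an element or of a tuple whose signature is a child. At least one has an element type.
- *Labels* $\gamma=(\theta;\beta_1,\dots,\beta_h;J)$. Here $\theta$ is a type of some signature $\tau$ with children $\rho_1,\dots,\rho_h$, the colour $\beta_j$ has the type nested in $\theta$ at $\rho_j$, and $J\subseteq\{1,\dots,h\}$ is the set of *owners*.
- For each position $p=(\tau,\rho_j)$ and each colour $\beta$ fitting $\rho_j$, a set of *stars*. A star is a finite multiset $s$ of labels of signature $\tau$ with $\beta_j=\beta$ and $j\in J$.

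The *block* of a label is $(\tau;\beta_1,\dots,\beta_h)$. Within a block, $I$ denotes the set of indices $j$ for which $\beta_j$ is big. A label is *loose* if $J\cap I=\emptyset$, *rigid* if $\emptyset\ne I\subseteq J$, and *flexible* otherwise. Colours and labels inherit the members and counters of their types.

We require the following, for all $R\in\mathrm{sub}$ with $\tau\preceq\tau(R)$.

- **(F1)** If $j$ is not an owner of $\gamma$ and $c_{\rho_j,R}(\beta_j)<Q$, then $c_{\tau,R}(\gamma)=0$.
- **(F2)** A star $s$ of $\beta$ at $(\tau,\rho)$ satisfies $c_{\rho,R}(\beta)=\min(Q,\sum_\gamma s(\gamma)\,c_{\tau,R}(\gamma))$.
- **(F3)** Counting multiplicities, a star has at most $D$ labels from each block. A star of a big colour has at most one rigid label from each block.
- **(F4)** No loose label has $|I|=1$.

**The system of a frame.** The variables $n_\beta$, $e_\gamma$ and $y_{\beta,p,s}$ range over $\{1,2,\dots\}\cup\{\infty\}$. The constraints are:

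- **(S1)** $n_\beta=1$ for single colours, and $n_\beta\ge K$ for big colours.
- **(S2)** $n_\beta=\sum_s y_{\beta,p,s}$, for each $p=(\tau,\rho)$ such that $\beta$ fits $\rho$.
- **(S3)** $e_\gamma=\sum_s s(\gamma)\,y_{\beta_j,(\tau,\rho_j),s}$, for each owner $j$ of $\gamma$.
- **(S4)** $\sum_{\gamma\text{ in the block}}e_\gamma\le\prod_{j\in I}n_{\beta_j}$, for each block.
- **(S5)** $\sum_{\beta\text{ of type }\theta}n_\beta=\sum_{\gamma\text{ of type }\theta}e_\gamma$, for each tuple type $\theta$ whose signature is a child.
- **(S6)** $\sum_{\beta\ni\{o\}}n_\beta=1$, for each nominal.
- **(S7)** $\sum_{\beta\ni\odot RN}n_\beta=\sum_{\gamma\ni RN}e_\gamma$, for each $\odot RN\in\mathrm{sub}$.
- **(S8)** $\sum_{G(\beta)=G}n_\beta=\sum_{G(\gamma)=G}e_\gamma$, for each nonempty set $G$ of globally objectified relations.

In (S8), $G(\beta)=\{R:\circledcirc R\in\beta\}$ and $G(\gamma)=\{R\in\gamma:\circledcirc R\in\mathrm{sub}\}$. Local objectification contributes one equation per relation, and global objectification one equation per *set* of relations. This is the source of the gap between them.

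**Theorem 2.** *A DLRO± knowledge base is satisfiable iff some frame of exponential size has a solvable system. It is finitely satisfiable iff some such system has a solution without $\infty$.*

*Proof.* (⇒) Take a model. For each position $(\tau,\rho)$, each object $x$ fitting $\rho$, and each $R$ with $\tau\preceq\tau(R)$, select at most $Q$ tuples which already give the truncated sum in (1). Say that $x$ *owns* the selected tuples at that position. It owns at most $D$ of them there. If $c_{\rho,R}(x)<Q$, it owns every tuple that contributes to that sum.

Join two distinct objects if they own a common tuple. This graph has at most exponential degree $d$. Colour it greedily with $d^2+1$ colours so that distinct objects at distance at most two receive different colours, and refine the colours by types. Keep only the colours of elements and of tuples whose signature is a child. Split each class with fewer than $K$ members into single colours, and declare the other classes big. The number of colours is exponential.

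For each tuple in a block with $|I|=1$, make its big component an owner, if it is not one already. Every active tuple now has a label. The star of an object at a position is the multiset of labels of the tuples it owns there. Conditions (F1), (F2) and (F4) hold by construction.

We check (F3). In a block with $|I|=1$, a tuple is determined by its big component, so the added ownership is harmless. Now let $|I|\ge2$, and suppose that two distinct rigid tuples of the block share a component $x$ at an index in $I$. They differ at another index, necessarily in $I$. Their components there are distinct objects of the same colour, each equal or adjacent to $x$. This contradicts the colouring.

Counting colours, labels and stars in the model solves (S1)–(S8).

It remains to reduce the number of stars. We use the theorem of Eisenbrand and Shmonin [7]: a nonnegative integer combination of vectors in $\mathbb Z^a$, with entries of absolute value at most $M$, is such a combination of at most $2a\log_2(4aM)$ of them.

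Fix $\beta$ and $p$. The system depends on their stars only through the vector $\sum_s y_{\beta,p,s}\,(1,s)$, which has exponential dimension. Apply the theorem to the stars of finite multiplicity. Among the stars of infinite multiplicity, keep for each infinite coordinate one that is positive there. One exists because there are only finitely many stars. The vector is unchanged, and only exponentially many stars remain.

(⇐) Take disjoint sets $V_\beta$ of size $n_\beta$. At each position, distribute the stars among the members of $V_\beta$ according to (S2). For each label $\gamma$, create $e_\gamma$ *edges*. By (S3), we can assign their endpoints at the owner indices so that a member with star $s$ receives exactly $s(\gamma)$ edges labelled $\gamma$. Endpoints of single colours are forced.

We choose the remaining endpoints so that, in each block, different edges occupy different *cells* of $V_{\beta_1}\times\dots\times V_{\beta_h}$. For every big colour fix a surjection $\lambda:V_\beta\to\mathbb Z_K$, with infinite fibres if $V_\beta$ is infinite. The *checksum* of a cell $(x_1,\dots,x_h)$ is $\sum_{j\in I}\lambda(x_j)$.

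1. *Rigid edges* are already placed. By (F3), two of them differ at every index in $I$.

2. Give each *flexible edge* a code $(J\cap I,a)$ with $1\le a\le D$, so that edges with the same set $J\cap I$ and the same endpoint at its least index get different codes. This is possible by (F3). Reserve two nonzero residues for each code, using no residue twice.

   A flexible edge has an unassigned big endpoint, so it can be completed to a cell with either of its two residues as checksum. These two cells share a big endpoint, so at most one holds a rigid edge. Choose one that does not. Two flexible edges in the same cell would have the same code and the same endpoints, so they would be the same edge.

3. If the block has finitely many cells, (S4) leaves enough empty cells for the *loose edges*. Otherwise, by (F4), we may assume $|I|\ge2$. Let one coordinate of infinite colour vary and fix the others. Infinitely many of these cells have checksum 0. None of them holds a flexible edge, and at most one holds a rigid edge. Put the loose edges in the rest.

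By (F1) and (F2), the counters recorded in the types satisfy (1), with the sum taken over edges.

Let $\Delta$ be the union of the $V_\beta$ with element types. We turn edges into tuples by induction on the size of their signature $\tau$. The endpoints of an edge are already elements or tuples, and together they form a tuple of signature $\tau$. Different cells give different tuples. If $\tau$ is a child, (S5) provides a type-preserving bijection between these tuples and the members of the $V_\beta$ of signature $\tau$. We identify them along this bijection.

Interpret concept names, nominals and relation names by membership in types. Nominals are singletons by (S6). Let $\ell_{RN}$ be a bijection provided by (S7), and let $\imath$ be the union of bijections provided by (S8).

By (1) and induction on the path from $\tau(R)$ to $\rho$, the recorded counter $c_{\rho,R}(x)$ is the number, truncated at $Q$, of edges $t$ whose type contains $R$ and which satisfy $t[\rho]=x$. Structural induction now shows that each member of $\mathrm{sub}$ denotes exactly the elements or edges whose types contain it. Counting uses the preceding observation, selection uses the nested types, and objectification uses the choice of $\ell_{RN}$ and $\imath$. Types respect the inclusions, so we have a model.

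Both constructions preserve finiteness. ∎

## 5 Prequadratic Systems of Small Rank

In this section variables range over the positive integers. A *prequadratic system* has a linear part $Ax\le b$ and *product constraints*. A product constraint bounds a sum of variables by a product of at least two variables, with repeated factors allowed.

A set $E$ of variables is a *load set* if:

- each member of $E$ occurs in exactly one product constraint, and only on its left;
- every solution of the linear part satisfies all product constraints once the members of $E$ are deleted from them.

The *rank* of $E$ is the rank of the columns of $A$ indexed by $E$.

**Theorem 3.** *A solvable prequadratic system of size $m$ with a load set of rank $r$ has a solution whose entries have $m^{O(r+1)}$ bits.*

As in [8], we repeatedly fix the variables that are bounded. The new point is that $r+1$ rounds suffice.

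*Proof.* Fix a solution $a$. We define linear systems $L_0\subseteq L_1\subseteq\cdots$, all satisfied by $a$. The system $L_0$ consists of $Ax\le b$ and $x\ge1$.

Let $\mathcal C_t$ be the recession cone of $L_t$. A variable is *$t$-free* if some vector of $\mathcal C_t$ is positive on it, and *$t$-bounded* otherwise. Choose an integer vector $p_t\in\mathcal C_t$ that is positive on all $t$-free variables.

To obtain $L_{t+1}$, add $x_j=a_j$ for every $t$-bounded variable. Also add each product constraint not yet added that has at most one $t$-free factor, counting repetitions. Make it linear by replacing its $t$-bounded factors with their values in $a$.

The value of a $t$-bounded variable is at most its largest value at a vertex of $L_t$. By Cramer's rule, each round therefore multiplies the bit length of the coefficients by at most $m^{O(1)}$. So the coefficients of $L_t$ have $m^{O(t+1)}$ bits.

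Let $E_t$ consist of the $t$-free members of $E$ whose product constraint has not been added to $L_t$. Let $W_t$ be the span of their columns in $A$. These spaces decrease and have dimension at most $r$. Hence $W_t=W_{t+1}$ for some $t\le r$.

*Claim. For this $t$, every $t$-free variable outside $E$ is $(t+1)$-free.*

Start from $p_t$, and set to zero the members of $E$ in the constraints newly added to $L_{t+1}$. This changes $Ap_t$ by a vector of $W_t=W_{t+1}$. Cancel the change by rational adjustments, possibly negative, of the coordinates in $E_{t+1}$. Call the result $p'$.

We have $Ap'=Ap_t$. Only $t$-free members of $E$ have changed, and they occur in no previously added constraint. So $p'$ satisfies the homogeneous form of $L_{t+1}$, except possibly for the new product constraints and for nonnegativity on $E_{t+1}$.

Consider a new product constraint. For every $u\in\mathbb N$, the vector $a+up_t$ solves the linear part. It therefore satisfies this constraint with $E$ deleted. Both sides are affine in $u$, because at most one factor is $t$-free. Comparing their slopes gives exactly the homogeneous inequality required of $p'$.

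Finally, $p_{t+1}$ is positive on $E_{t+1}$. Hence $p'+cp_{t+1}\in\mathcal C_{t+1}$ for large $c$, which proves the claim.

By the claim, every product constraint not added to $L_{t+1}$ has two $(t+1)$-free factors. By the standard size bounds for linear systems [15, Chapters 10 and 17], we can choose $p_{t+1}$ and an integer solution $a'$ of $L_{t+1}$ with entries at most $H$, where $\log H=m^{O(r+1)}$.

Put $u=2mH$. Then $a'+up_{t+1}$ solves $L_{t+1}$, and hence all added product constraints. In each remaining one, the left side is at most $mH(1+u)\le u^2$, and the right side is at least $u^2$. ∎

**Theorem 4.** *Satisfiability and finite satisfiability in DLRO± are in N2ExpTime. For projection-free knowledge bases with $g$ globally objectified relations, they are decidable in nondeterministic time $2^{\mathrm{poly}(|\mathcal{KB}|)\cdot2^g}$.*

*Proof.* Guess a frame as in Theorem 2, and guess which variables are infinite (none, for finite satisfiability). Check and delete the constraints that contain an infinite variable with a nonzero coefficient. Such an equation must have one on both sides, such an instance of (S4) must have one on its right, and $n_\beta\ge K$ holds.

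What remains is a prequadratic system of exponential size $m$. Its product constraints are the instances of (S4) with $|I|\ge2$. All variables on their left sides form a load set of rank at most $m$. By Theorem 3, it suffices to guess and verify a solution with doubly exponentially many bits.

If $\mathcal{KB}$ is projection-free, let $E$ contain only those of these variables whose labels have no owner. Consider a remaining product constraint. Its colours are finite, so their equations (S2) and (S3) also remain. Together with (F3), they give

$$\sum_{\gamma\text{ in the block},\ J\ne\emptyset}e_\gamma\ \le\ D\sum_j n_{\beta_j}\ \le\ K\max_j n_{\beta_j}\ \le\ \prod_{j\in I}n_{\beta_j}.$$

The last step uses (S1) and $|I|\ge2$. Thus $E$ is a load set.

Its members do not occur in (S3). There are no equations (S5), since all children are singletons. In the linear part they therefore occur only in (S7) and (S8), and the rank is at most $|\mathcal{KB}|+2^g$. Theorem 3 gives the bound. ∎

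## 6 Mapping Computations to DLRO±

A *layered system* has a finite set of *names* and a number $T=2^\nu-1$, written in binary. It has a variable $x_i$ for each name $x$ and each layer $0\le i\le T$. It contains one constraint $\omega_0=1$, and constraint schemes

$$x_i=y_i,\qquad x_{i+1}=y_i,\qquad x_i=y_i+z_i,\qquad x_i\le y_iz_i.$$

Each scheme has a range for $i$, which is $\{0\}$, $\{T\}$, $[0,T-1]$ or $[0,T]$. The second scheme always has range $[0,T-1]$. We consider solutions in $\mathbb N$, and in $\mathbb N\cup\{\infty\}$ with cardinal arithmetic.

With fresh names we can express binary constants, longer sums, references to the next layer, values shared by all layers, and running sums over the layers. We may also assume that the names in a scheme are distinct, and that no name occurs in two product schemes.

**Proposition 5.** *For every language $L$ in N2ExpTime, one can compute from a word $w$, in polynomial time, a layered system with the following properties. If $w\in L$, it has a solution in $\mathbb N$. If $w\notin L$, it has no solution in $\mathbb N\cup\{\infty\}$.*

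As in [14], the plan is to force very large numbers and use them to make bounded multiplication exact. To obtain the same schemes in every layer, we pass through *arithmetic programs*. These have finitely many registers over $\mathbb N$, jumps on zero, and unit-cost addition, truncated subtraction, multiplication and integer division. They simulate Turing machines with polynomial overhead. The next lemma is essentially due to Bertoni, Mauri and Sabadini [6].

**Lemma 6.** *Let $f(w)<2^{2^{p(|w|)}}$ for a polynomial $p$. Suppose that the $i$-th bit of $f(w)$ is computable in polynomial space from $w$ and the binary number $i$. Then an arithmetic program computes $f(w)$ in polynomially many steps.*

*Proof.* The proof of PSpace-hardness of QBF gives, in polynomial time, a prenex formula expressing the $i$-th bit of $f(w)$. Its free variables are the bits of $i$. Number its $v$ variables with the free ones first and the innermost one last, and put $M=2^v$.

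The *table* of a formula $\psi$ is the polynomial $P(X)=\sum_a\psi(a)X^a$, where assignments $a$ are read as binary numbers. It has coefficients 0 or 1 and degree below $M$. The table of the whole formula has value $f(w)$ at 2.

We evaluate tables bottom-up at a base $B$. The table of *true* is $\prod_l(1+B^{2^l})$, and that of the $j$-th variable is $B^{2^j}\prod_{l\ne j}(1+B^{2^l})$. Negation is a subtraction. A quantifier over the last variable is a conjunction or disjunction of the two halves of a table, which one division separates. So only conjunction remains.

Let $B=Y^{4M^2}$ with $Y\ge2$, and put $Z=Y^M$. For tables $P=\sum a_iX^i$ and $P'=\sum b_jX^j$,

$$P(YZ)=P(B)\bmod(B-YZ),\qquad Z^MP'(1/Z)=Z^MP'(B)\bmod(BZ-1).$$

Indeed, the congruences are immediate and the left sides are smaller than the moduli. The product of these two numbers is $\sum_{i,j}a_ib_jY^iZ^{M+i-j}$. The coefficient of each power of $Z$ is below $Z$. So its $M$-th digit in base $Z$ is $\sum_i a_ib_iY^i$, the table of the conjunction at base $Y$. All other stored tables move to the new base by $P(Y)=P(B)\bmod(B-Y)$.

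If $d$ conjunctions are needed, we start at base $2^{(4M^2)^d}$ and end at base 2. Each base takes polynomially many squarings. The polynomially many stored numbers can be kept as the digits of one register. ∎

The next lemma uses the encoding of subset sums by quadratic congruences, due to Manders and Adleman [12].

**Lemma 7.** *For $L$ in N2ExpTime there are an arithmetic program and a bound $T_0=2^{\mathrm{poly}(|w|)}$ as follows. If $w\in L$, the program accepts $(w,e)$ within $T_0$ steps for some $e<2^{2^{T_0}}$. If $w\notin L$, it accepts no pair $(w,e)$.*

*Proof.* The program first pads $w$ to an exponentially long instance $w'$ of a language in NExpTime. Subset Sum is NP-complete under logspace reductions. So $w'$ determines an equivalent instance $a_1,\dots,a_\mu,b$, of length exponential in $|w'|$, whose bits are computable in space polynomial in $|w'|$.

Let $A=1+\sum a_i$. Let $q_i$ be the $i$-th prime raised to the power $\lceil\log_2(2\mu A)\rceil$. Put

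$$c_i=\lceil a_iq_i/A\rceil,\qquad N=\prod_i q_i,\qquad W=\sum_i c_iN/q_i.$$

Division and iterated sums and products are computable in logarithmic space [9]. By Lemma 6, the program can therefore compute $A,N,W,b$ in a number of steps polynomial in $|w'|$. It accepts iff

$$e^2\equiv e\pmod N\qquad\text{and}\qquad\lfloor A\,(eW\bmod N)/N\rfloor=b.$$

The congruence says that $e$ is 0 or 1 modulo each $q_i$. By the Chinese remainder theorem, every set $S=\{i:e\equiv1\pmod{q_i}\}$ arises from some such $e<N$.

Modulo 1, we have $eW/N\equiv\sum_{i\in S}c_i/q_i$. Moreover,

$$\sum_{i\in S}a_i\ \le\ A\sum_{i\in S}c_i/q_i\ <\ \sum_{i\in S}a_i+1\ \le\ A.$$

So the second test says precisely that $\sum_{i\in S}a_i=b$. ∎

*Proof of Proposition 5.* Layer $i$ holds the $i$-th configuration of the program, which idles once it accepts. Layer 0 is initial, with $e$ unconstrained, and layer $T$ is accepting.

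One step is described by a fixed positive existential formula over $+,\times,=$. It can be written as a fixed system of linear equations and equations $x=yz$, whose auxiliary values are polynomially bounded in the register values. Each step at most squares an upper bound on the registers. Write $F_i=2^{2^i}$. We can then choose $T$, with $\nu$ polynomial, so that for $w\in L$ all values in some solution are at most $F_T$.

It remains to replace the equations $x=yz$ by inequalities. Add $f_0=2$ and $v_0=2u_0$, and for $i<T$ add

$$f_{i+1}\le f_if_i,\qquad d_i\le f_iu_{i+1},\qquad v_{i+1}\le f_id_i,$$
$$u_i=u_{i+1}+d_i,\qquad v_i=v_{i+1}+d_i.$$

(A similar scaling device for divisibility constraints appears in [4].) Every solution in $\mathbb N$ has $f_i\le F_i$. It also has $v_i=F_iu_i$, by induction on $i$. Indeed,

$$v_{i+1}+d_i=v_i=F_iu_i=F_id_i+F_iu_{i+1}$$

forces equality in both $v_{i+1}\le F_id_i$ and $d_i\le F_iu_{i+1}$. Conversely, every value of $u_T$ extends to a solution with $f_i=F_i$ and $u_i=(1+F_i)u_{i+1}$.

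Now replace each equation $x=yz$, in every layer, by

$$y+\bar y=f_T,\qquad x\le yz,\qquad\bar x\le\bar yz.$$

Using running sums over all these equations, require $\sum z=u_T$ and $\sum(x+\bar x)=v_T$. Each summand satisfies $x+\bar x\le F_Tz$, and the totals satisfy $v_T=F_Tu_T$. So every inequality is tight, and $x=yz$. Conversely, a solution of the original equations with values at most $F_T$ extends to the new variables.

To exclude $\infty$, add $g_0=16$ and $g_{i+1}\le g_ig_i$, and use slack variables to bound all earlier variables by $g_T$. The intended solution survives: its values are $O(TF_T^2)$, which is below $16^{2^T}=F_T^4$ for large $T$. ∎

**Theorem 8.** *Satisfiability and finite satisfiability in DLRO± are N2ExpTime-hard, with one nominal and no cardinalities other than $\ge1$ and $\le1$, in each of the following cases:*

1. *all relations are binary, and there is no projection and no local objectification;*
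2. *all relations have arity at most three, there is no objectification, and all projections are on the same two attributes.*

*Proof.* We map a layered system to a knowledge base. Each name $x$ becomes a concept name $X$, and these concepts are pairwise disjoint. Further concept names $B_1,\dots,B_\nu$ give every element a layer, written in binary. The value of $x_i$ is the number of elements of $X$ in layer $i$. Each range is described by a Boolean concept $\Lambda$ over the $B_j$.

The constraint $\omega_0=1$ becomes $\Omega\sqcap\neg B_1\sqcap\dots\sqcap\neg B_\nu\equiv\{o\}$.

A fresh binary relation $F$ is made a layer-preserving bijection from $C_1$ to $C_2$ by

$$\exists[U_1]F\equiv C_1,\qquad\exists[U_2]F\equiv C_2,\qquad\top\sqsubseteq\exists^{\le1}[U_1]F\sqcap\exists^{\le1}[U_2]F,$$
$$\sigma_{U_1:B_j}F\equiv\sigma_{U_2:B_j}F\qquad(1\le j\le\nu).$$

This expresses the schemes $x_i=y_i$ and $x_i=y_i+z_i$. For $x_{i+1}=y_i$, take a bijection from $Y$ outside layer $T$ to $X$ outside layer 0. In the last axiom, replace $B_j$ on the left by the exclusive or of $B_j$ and $B_1\sqcap\dots\sqcap B_{j-1}$.

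For $x_i\le y_iz_i$ with range $\Lambda$, take a fresh relation $R$ with

$$\exists[U_1]R\sqsubseteq Y,\qquad\exists[U_2]R\sqsubseteq Z,\qquad\sigma_{U_1:B_j}R\equiv\sigma_{U_2:B_j}R\quad(1\le j\le\nu).$$

In case 1, $R$ is binary, and we add

$$X\sqcap\Lambda\sqsubseteq\circledcirc R,\qquad\circledcirc(\sigma_{U_1:B_j}R)\equiv B_j\sqcap\circledcirc R\quad(1\le j\le\nu).$$

A pair has the same identifier in $R$ and in its selections, so the identifier lies in the layer of the pair. This is the step that needs objectification to be global.

In case 2, $R$ has a third attribute $U_3$, and we add

$$X\sqcap\Lambda\sqsubseteq\exists[U_3]R,\qquad\sigma_{U_1:B_j}R\equiv\sigma_{U_3:B_j}R\quad(1\le j\le\nu),$$
$$\exists[U_1,U_2]R\sqsubseteq\exists^{\le1}[U_1,U_2]R.$$

In both cases, for each $i$ in the range, the elements of $X$ in layer $i$ inject into the pairs from $Y\times Z$ in layer $i$. So every countable model gives a solution in $\mathbb N\cup\{\infty\}$.

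Conversely, given a solution in $\mathbb N$, take disjoint sets of the prescribed sizes and choose the required bijections and injections. Different product schemes use disjoint sets of pairs and of identifiers, so in case 1 they define a single injective function $\imath$. This is a finite model, and Proposition 5 completes the proof. ∎

These models remain models when infinitely many isolated elements are added. Hence the hardness of satisfiability also holds with total objectification functions.

ALCQIO embeds in the fragment without projection and objectification, by writing $({\ge}q\,r.C)$ as $\exists^{\ge q}[U_1]\sigma_{U_2:C}\,r$, and symmetrically for inverse roles. It is NExpTime-hard by a reduction from torus tiling whose positive instances have finite models [16]. Relativising to a fresh concept name makes room for isolated elements here too. Together with Proposition 1 and Theorems 4 and 8, this gives the classification.

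**Corollary 9.** *Consider the fragment of DLRO± that admits a given subset of local objectification, global objectification and projection. Its satisfiability and finite satisfiability problems are N2ExpTime-complete if it admits global objectification or projection, and NExpTime-complete otherwise. The same classification holds for satisfiability with total objectification functions.*

By the nondeterministic time hierarchy theorem, it follows that such a fragment has a polynomial-time, satisfiability-preserving mapping to ALCQIO exactly when it has neither global objectification nor projection.
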